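# A Communication-Optimal Algorithm for Distributed $\ell_p$ Regression with $p>2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Little is known about the communication needed for $\ell_p$ regression with $p>2$ when the data are additively shared among servers, although these losses are a standard way to control large errors. We determine it up to logarithmic factors. With $s$ servers, $n$ samples, $d$ features and relative error $\varepsilon$, it is

$$\widetilde\Theta\Big(sd^2+s\min\big\{n,\;n^{1-2/p}(d/\varepsilon)^{2/p}\big\}\Big)$$

bits. The upper bound needs no assumption on the condition number, and the lower bound holds for all interactive randomized protocols. We also determine, for every symmetric norm, the communication needed to solve regression within a polylogarithmic factor.

## 1 Introduction

In distributed learning, several servers hold parts of a data set and a coordinator must fit a model to the whole. The servers may own different samples, different features, or scattered entries. The *arbitrary partition model* (Kannan, Vempala, and Woodruff 2014) covers all of these cases by letting the data matrix be the sum of the servers' matrices. It also covers features that are totals over many sites, such as a customer's spending across shops.

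Li, Lin, and Woodruff (2023) settled least squares in this model and gave bounds for $p<2$. They set aside $p>2$, noting that even estimating one $\ell_p$ norm then takes $\Omega(n^{1-2/p})$ bits. This leaves open how the cost of regression depends on the number of features, the accuracy and the number of servers. The natural protocols multiply $n^{1-2/p}$ by at least $d$, because they sketch either every column or every iterate of a cutting-plane method.

We show that the correct multiplier is $(d/\varepsilon)^{2/p}$. Our main tool is a cutting-plane method, TrackedCuts, in which the servers keep a common approximate copy of the residual and compute dual vectors from it. The bits spent on updating this copy are charged to the increase of a bounded potential. As a result, $\widetilde O(d)$ adaptive queries share one sketching budget.

Our contributions are the following.

1. We give a protocol for every fixed $p>2$ with the cost stated in the abstract.
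2. We prove a matching lower bound for all $n\ge d$, $s\ge2$ and $0<\varepsilon\le1$, with no limit on the number of rounds.
3. We show that one explicit parameter determines the cost of polylogarithmic approximation for every symmetric norm. This includes Chebyshev, Orlicz and top-$h$ (conditional value at risk) regression.

Section 2 reviews earlier results and the techniques that we borrow. Section 3 describes the algorithm, and Section 4 states the guarantees. The proofs are in Section 5, after the references.

## 2 Related Work

Li, Lin, and Woodruff (2023) is the closest work. They prove a bound of $\widetilde\Theta(sd^2+sd/\varepsilon)$ for $p=2$, which is the value of our formula at $p=2$ when $n\ge d/\varepsilon$. For $p>2$, Woodruff and Zhang (2013) construct oblivious embeddings with $n^{1-2/p}\operatorname{poly}(d)$ rows and apply them to distributed regression. We know of no earlier protocol for arbitrary partitions in which the coefficient of $n^{1-2/p}$ is sublinear in $d$.

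More is known when each sample belongs to one server (Vempala, Wang, and Woodruff 2020; Ghadiri et al. 2024). Residuals can then be computed locally, so no polynomial dependence on $n$ is needed. That dependence also disappears from norm estimation when the shares are nonnegative (Woodruff, Xie, and Zhou 2026). Neither line of work applies here, since shares of a residual can cancel.

Błasiok et al. (2017) characterize the streaming complexity of estimating a symmetric norm by its maximum modulus of concentration. Song et al. (2019) use sketching for symmetric norm regression, with an approximation factor of about $\sqrt d$ times that modulus. We use subsampling at every level, as these works do, but interaction lets us reach a factor $O(\log^2 n)$.

Our upper bound uses iterative refinement (Adil et al. 2019), precision sampling (Andoni, Krauthgamer, and Onak 2011) and CountSketch (Charikar, Chen, and Farach-Colton 2004). TrackedCuts combines three further ideas:

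- minimum-norm outer approximation (Haugazeau 1968);
- the determinant potential of the second-order Perceptron (Cesa-Bianchi, Conconi, and Gentile 2005);
- tracking a slowly changing vector through heavy hitters, as in robust interior point methods (van den Brand et al. 2020).

Ghadiri et al. (2024) also save communication by discarding high-order bits.

Our lower bound follows the plan of Woodruff and Zhang (2012), who compose Gap-Hamming with a hidden-coordinate problem to study frequency moments. We carry it out for two parties with the Hellinger method of Bar-Yossef et al. (2004) and the symmetric data processing argument of Hadar et al. (2019). We pass to $s$ servers by symmetrization (Phillips, Verbin, and Zhang 2016).

## 3 The Cutting-Plane Algorithm

Each of $s\ge2$ servers holds an $n\times(d+1)$ matrix of integers in $[-M,M]$, where $n\ge d$. The sum of these matrices is $Z=[A\;\,b]$. For a fixed $p>2$ and $0<\varepsilon\le1$, the coordinator must output, with probability at least $2/3$, a vector $x$ such that

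$$\|Ax-b\|_p\le(1+\varepsilon)\min_{x'}\|Ax'-b\|_p.\tag{1}$$

Each server has a private link to the coordinator, and the cost is the worst-case total number of bits. Coins are shared and local computation is free. As usual, the bits already sent on a link determine who speaks next on it and whether the exchange has ended. A value is *public* if every party knows it.

Let $N=2nsM/\varepsilon$. Constants may depend on $p$, and $\widetilde O$ hides powers of $\log N$. Let $Q\in[N^C,4N^C]$ be a power of four, where $C$ is a sufficiently large constant. Put $k=d\log_2^2Q$.

We use four subroutines, implemented in Lemma 1. Here $y\in Q^{-1}\mathbb Z^{d+1}$ is held by the coordinator and satisfies $\|Zy\|_\infty\le Q$. The diagonal matrix $D$ is public and has integer diagonal entries in $[1,Q]$. Costs are per server.

- **Share$(y)$** costs $\widetilde O(d)$. Afterwards, any coordinate of $Zy$ can be made public for $\widetilde O(1)$ bits.
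- **Recover$(D,y,W)$** requires $\|DZy\|_2^2\le W$ and costs $\widetilde O(d+W)$. It makes public a vector with at most $16W$ nonzero entries that is within distance $1$ of $DZy$ in $\ell_\infty$.
- **Aggregate$(\alpha)$** gives $Z^\top\alpha$ to the coordinator, for a public $\alpha\in Q^{-1}\mathbb Z^n$ with $\|\alpha\|_\infty\le Q$. It costs $\widetilde O(d)$.
- **Embed$(D)$** gives the coordinator a quadratic form $G$ with $\|DZv\|_2^2\le G(v)\le2\|DZv\|_2^2$ for all $v$. It costs $\widetilde O(d^2)$.

Every protocol starts by computing $G_0=\text{Embed}(I)$, which reveals the kernel of $Z$. If $Ax=b$ is solvable or $A=0$, the coordinator outputs an exact optimum. Otherwise we discard redundant columns of $A$, so that $Z$ has full column rank.

Let $x_0$ minimize $G_0(x,-1)$, and let $\lambda$ be the power of two with $\lambda\sqrt{G_0(x_0,-1)}\in(1/4,1/2]$. Then $\lambda\ge1/(4N)$. Rounding $\lambda x_0$ to multiples of $1/Q$ gives a point $x_{\rm init}$ with

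$$\|Ax_{\rm init}-\lambda b\|_2\le1,\qquad \|Ax-\lambda b\|_2\ge1/6\quad\text{for all }x.\tag{2}$$

### 3.1 The Protocol

Algorithm 1 minimizes $F(x)=\|Ax-\lambda b\|_p^p$. It works in phases and maintains an upper bound $\gamma$ on the optimality gap. In a phase, define

$$r=Ax-\lambda b,\qquad\theta=(\gamma/k)^{1/p},\qquad\phi_i(v)=|r_i|^{p-2}v^2+|v|^p,\qquad\Phi(u)=\sum_i\phi_i(u_i).$$

The phase looks for a descent direction $\Delta$ with $\Phi(A\Delta)=O(\gamma)$. It replaces $\Phi$ by a random convex function that ignores small coordinates. Draw public independent uniform variables $U_i'\in(0,1)$, let $\theta_i>0$ solve $\phi_i(\theta_i)=U_i'\theta^p$, and set

$$\widehat\Phi(u)=\sum_i\Big[(\phi_i(u_i)-\theta^p)_++\theta^p\big(|u_i|/\theta_i-1\big)_+\Big].$$

Let $\Psi$ be the norm with unit ball $\{\widehat\Phi\le C_1\gamma\}$. With $w_i=\max\{1,|r_i|/\theta\}^{p/2-1}$, let

$$D_{ii}=\left\lceil\frac{2w_i}{\theta\sqrt{U_i'}}\right\rceil,\qquad V=\frac{9\ln(n/\delta)}{\delta}\Big(n^{1-2/p}(C_0k)^{2/p}+C_0k\Big).$$

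The constants $C_0,C_1,\eta$ and the number $\delta=\Theta(1/\log N)$ are fixed in Section 5.2.

**Algorithm 1: LpRegression**

Start with $x=x_{\rm init}$ and $\gamma=1$, and repeat:

1. Compute $(\widehat F,\widehat g)=\text{SampleGradient}(x,\gamma)$.
2. If $\gamma\le\varepsilon\widehat F/4$, output $x/\lambda$.
3. Run TrackedCuts$(\Psi,D,V,\mathcal H)$ with $\mathcal H=\{(\Delta,0):\widehat g^\top\Delta\le-\gamma/4\}$.
4. If it returns $(\Delta,0)$, set $x\leftarrow x+\eta\Delta$.
5. Set $\gamma\leftarrow(1-\eta/16)\gamma$.

**Algorithm 2: SampleGradient$(x,\gamma)$**

1. Run Share$((x,-\lambda))$ and draw public independent uniform $U_i\in(0,1)$. Write $\pi_i=\min\{1,|r_i|^p/\theta^p\}$ and $S=\{i:U_i\le\pi_i\}$.
2. Set $D'_{ii}=\lceil2/(\theta U_i^{1/p})\rceil$ and $W=9p\,G_0(x,-\lambda)/((p-2)\delta\theta^2)$.
3. If $W\ge n$, make $r$ public. Otherwise run Recover$(D',(x,-\lambda),W)$ and make $r_i$ public on the support of its output.
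4. Set $\widehat F=\sum_{i\in S}|r_i|^p/\pi_i$. Let $\xi_i=p|r_i|^{p-2}r_i/\pi_i$ on $S$ and $\xi_i=0$ elsewhere.
5. Round $\xi$ to $\bar\xi\in Q^{-1}\mathbb Z^n$ and obtain $\widehat g=A^\top\bar\xi$ from Aggregate.

Every $i\in S$ has $|D'_{ii}r_i|\ge2$, so step 3 reveals all of $S$. Since $S$ contains every row with $|r_i|\ge\theta$, the weights $w_i$ and the matrix $D$ become public.

**Algorithm 3: TrackedCuts$(\Psi,D,V,\mathcal H)$**

Set $G=\text{Embed}(D)$, $T=\lceil10(d+1)\ln(1+2V)\rceil+2$ and $\Lambda=\lceil\log_2T\rceil+1$. Set $y_0=\bar y_0=0$, $v_0=0$ and $\tilde u_0=0$. Let $t^-$ denote $t$ with its lowest nonzero binary digit cleared. For $t=1,\dots,T$:

1. The coordinator minimizes
$$q_t(y)=\frac{G(y)}{2V}+\frac1T\sum_{1\le\tau<t}(c_\tau^\top y)^2$$
over $y\in\mathcal H$, subject to $c_\tau^\top y\le1$ for $1\le\tau<t$. Call the minimizer $y_t$ and the minimum $v_t$. If the problem is infeasible or $v_t>2$, return FAIL.
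2. Round $y_t$ to the nearest $\bar y_t\in Q^{-1/2}\mathbb Z^{d+1}$.
3. With $W_t=\Lambda^2(4V(v_t-v_{t^-})+2)$, set
$$\tilde u_t=\tilde u_{t^-}+(\Lambda D)^{-1}\,\text{Recover}(\Lambda D,\bar y_t-\bar y_{t^-},W_t).$$
Make public the *label* of each row in the support of the increment. In Algorithm 1, the label of row $i$ is $r_i$.
4. If $\Psi(\tilde u_t)\le4$, return $\bar y_t$.
5. By a fixed rule, every party computes the same $\alpha$, supported on the support of $\tilde u_t$, with dual norm $\Psi^*(\alpha)\le1$ and $\alpha^\top\tilde u_t=\Psi(\tilde u_t)$. Round it toward zero to $\bar\alpha\in Q^{-1}\mathbb Z^n$ and set $c_t=\text{Aggregate}(\bar\alpha)$.

The dual vectors can have far more than $d$ nonzero entries, but they are never transmitted.

## 4 Communication Analysis

We first analyze TrackedCuts for a general norm and then apply it in two settings. None of the results assumes a data distribution or a bound on the condition number.

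### 4.1 Norms Dominated by a Weighted Maximum

**Assumption 1.** The norm $\Psi$ is invariant under sign changes of coordinates, and $\Psi(u)\le\|Du\|_\infty$ for all $u$. Its restriction to a set of rows is determined by public information and the labels of those rows. A label can be made public for $\widetilde O(1)$ bits per server.

**Assumption 2.** The set $\mathcal H$ is closed, convex and known to the coordinator. The matrix $D$ is public, and $V$ and the integers $D_{ii}$ lie in $[1,Q^{1/10}]$.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold with probability at least $1-Q^{-1/2}$.*

1. *Algorithm 3 stops within $T$ iterations and uses $\widetilde O(d^2+V)$ bits per server.*
2. *Any returned point $\bar y$ is the rounding of a point of $\mathcal H$, and satisfies $\Psi(Z\bar y)\le5$ and $\|Z\bar y\|_\infty\le Q$.*
3. *If some $y^*\in\mathcal H$ has $\Psi(Zy^*)\le1$ and $\|DZy^*\|_2^2\le V$, the algorithm does not return FAIL.*

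One call to Recover with $W=V$ is already allotted $\widetilde O(V)$ bits. Apart from the $d^2$ term, the whole optimization costs about as much as that one call.

### 4.2 The $\ell_p$ Setting with $p>2$

Put $K_p=\min\{n,\;n^{1-2/p}(d/\varepsilon)^{2/p}\}$.

**Theorem 2.** *Algorithm 1 solves (1) with $\widetilde O(sd^2+sK_p)$ bits in $\widetilde O(d)$ rounds.*

The lower bounds need entries of only logarithmic length.

**Assumption 3.** The entry bound satisfies $M\ge4s^2n^3$.

**Theorem 3.** *Under Assumption 3, every protocol that solves (1) uses $\Omega(sd^2+sK_p)$ bits.*

The two bounds match in all four parameters. In particular, once $\varepsilon\le d/n$, further accuracy affects only the logarithmic factors.

### 4.3 The Symmetric Norm Setting

**Assumption 4.** The norm $\|\cdot\|$ on $\mathbb R^n$ is public and is invariant under permutations and sign changes of coordinates.

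Let $\nu_j$ be the norm of a vector with $j$ ones and $n-j$ zeros, and define

$$K=d\max_{d\le j\le j'\le n}\frac{j'\,\nu_j^2}{j\,\nu_{j'}^2}.$$

In this setting we take $\varepsilon=1$ in the definition of $N$, and all constants are absolute.

**Theorem 4.** *Under Assumption 4, an $O(\log^2(2n))$-approximate minimizer of $\|Ax-b\|$ can be found with $\widetilde O(sd^2+sK)$ bits. If Assumption 3 also holds, then for every $\Gamma\ge1$, finding a $\Gamma$-approximate minimizer requires $\Omega(sd^2+sK/\Gamma^2)$ bits.*

For $\ell_p$, the parameter is $K=d$ when $1\le p\le2$ and $K=d^{2/p}n^{1-2/p}$ when $2\le p\le\infty$. For the sum of the $h$ largest absolute residuals, it is $K=dn/\max\{d,h\}$. We do not claim the same upper bound for constant-factor approximation in a general symmetric norm.

## References

Adil, D.; Kyng, R.; Peng, R.; and Sachdeva, S. 2019. Iterative refinement for $\ell_p$-norm regression. In *SODA*.

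Andoni, A.; Krauthgamer, R.; and Onak, K. 2011. Streaming algorithms via precision sampling. In *FOCS*.

Bar-Yossef, Z.; Jayram, T. S.; Kumar, R.; and Sivakumar, D. 2004. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4).

Błasiok, J.; Braverman, V.; Chestnut, S. R.; Krauthgamer, R.; and Yang, L. F. 2017. Streaming symmetric norms via measure concentration. In *STOC*.

van den Brand, J.; Lee, Y. T.; Sidford, A.; and Song, Z. 2020. Solving tall dense linear programs in nearly linear time. In *STOC*.

Cesa-Bianchi, N.; Conconi, A.; and Gentile, C. 2005. A second-order Perceptron algorithm. *SIAM Journal on Computing*, 34(3).

Charikar, M.; Chen, K.; and Farach-Colton, M. 2004. Finding frequent items in data streams. *Theoretical Computer Science*, 312(1).

Clarkson, K. L.; and Woodruff, D. P. 2009. Numerical linear algebra in the streaming model. In *STOC*.

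Ghadiri, M.; Lee, Y. T.; Padmanabhan, S.; Swartworth, W.; Woodruff, D. P.; and Ye, G. 2024. Improving the bit complexity of communication for distributed convex optimization. In *STOC*. arXiv:2403.19146.

Hadar, U.; Liu, J.; Polyanskiy, Y.; and Shayevitz, O. 2019. Communication complexity of estimating correlations. In *STOC*.

Haugazeau, Y. 1968. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Université de Paris.

Kannan, R.; Vempala, S.; and Woodruff, D. P. 2014. Principal component analysis and higher correlations for distributed data. In *COLT*.

Li, Y.; Lin, H.; and Woodruff, D. P. 2023. $\ell_p$-regression in the arbitrary partition model of communication. In *COLT*. arXiv:2307.05117.

Phillips, J. M.; Verbin, E.; and Zhang, Q. 2016. Lower bounds for number-in-hand multiparty communication complexity, made easy. *SIAM Journal on Computing*, 45(1).

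Song, Z.; Wang, R.; Yang, L. F.; Zhang, H.; and Zhong, P. 2019. Efficient symmetric norm regression via linear sketching. In *NeurIPS*.

Vempala, S. S.; Wang, R.; and Woodruff, D. P. 2020. The communication complexity of optimization. In *SODA*. arXiv:1906.05832.

Woodruff, D. P.; Xie, S.; and Zhou, S. 2026. Tight bounds for distributed norm estimation. arXiv:2612.02270.

Woodruff, D. P.; and Zhang, Q. 2012. Tight bounds for distributed functional monitoring. In *STOC*.

Woodruff, D. P.; and Zhang, Q. 2013. Subspace embeddings and $\ell_p$-regression using exponential random variables. In *COLT*.

## 5 Proofs

**Lemma 1.** *The four subroutines have the stated costs. Share and Aggregate are exact. Each call to Recover or Embed fails with probability at most $1/Q$, conditionally on the past.*

*Proof.* For Share, the coordinator sends $Qy$ modulo $Q^6$. The servers multiply it by their matrices and obtain additive shares of $QZy$ modulo $Q^6$. An integer linear form in $QZy$ with coefficients bounded by $Q$ has absolute value at most $nQ^3<Q^6/2$. One residue from each server therefore determines it. This remains true when $y$ itself is exponentially large.

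CountSketch with $O(w\log Q)$ linear measurements, all with coefficients in $\{0,\pm1\}$, estimates every coordinate of a fixed $z$ within $\|z\|_2/\sqrt w$ with probability at least $1-1/Q$ (Charikar, Chen, and Farach-Colton 2004). For Recover, run Share and apply this sketch to $z=DZy$, with $w=16\lceil W\rceil$ and fresh coins. Round the estimates to the nearest integers and broadcast the nonzero ones. The error is at most $3/4$. A nonzero output requires $|z_i|\ge1/4$, which holds for at most $16W$ rows.

For Aggregate, each server sends the product of its transposed matrix with $\alpha$.

A normalized random sign matrix with $O(d+\log Q)$ rows preserves all squared norms in a fixed $(d+1)$-dimensional subspace within $1\pm1/3$, with probability at least $1-1/Q$ (Clarkson and Woodruff 2009). For Embed, the servers apply it to their shares of $DZ$. The coordinator adds the results and scales the resulting quadratic form by $3/2$. ∎

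Let $\mathcal G$ be the set of vectors $u\in Q^{-1}\mathbb Z^n$ in the column space of $Z$ with $\|u\|_\infty\le Q$. A fixed set of at most $d+1$ coordinates determines such a vector, so

$$|\mathcal G|\le(2Q^2+1)^{d+1}\le e^{k/16}.\tag{3}$$

**Lemma 2** (see Adil et al. 2019). *There are constants $0<c_-\le1\le c_+$ such that, for all real $r,v$,*

$$c_-\big(|r|^{p-2}v^2+|v|^p\big)\le|r+v|^p-|r|^p-p|r|^{p-2}rv\le c_+\big(|r|^{p-2}v^2+|v|^p\big).$$

*Proof.* The case $r=0$ is immediate. Otherwise scale to $r=1$. The middle expression divided by $v^2+|v|^p$ is continuous and positive for $v\ne0$. It tends to $p(p-1)/2$ at zero and to $1$ at infinity. ∎

### 5.1 Proof of Theorem 1

There are at most $T+1\le Q^{1/2}$ randomized calls. We assume that each succeeds whenever its precondition holds.

*Movement of the iterates.* The forms $q_t$ are positive definite and nondecreasing in $t$, while the feasible sets shrink. For $t<t'$, first-order optimality of $y_t$ gives

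$$v_{t'}\ge q_t(y_{t'})\ge v_t+q_t(y_{t'}-y_t).\tag{4}$$

This also holds for $t=0$ if we put $q_0=q_1$. Consequently,

$$\|DZ(y_{t'}-y_t)\|_2^2\le2V(v_{t'}-v_t).\tag{5}$$

The rounding error satisfies $\|DZ(\bar y_t-y_t)\|_2\le N^2Q^{1/10}Q^{-1/2}\le1/2$. Together with (5), this shows that $W_t$ is a valid bound for Recover. It also gives $\|Z\bar y_t\|_\infty\le2\sqrt V+1\le Q/2$.

The copy $\tilde u_t$ is a sum of at most $\Lambda$ recovered increments. After multiplication by $D$, each has error at most $1/\Lambda$ in $\ell_\infty$. Hence

$$\Psi(\tilde u_t-Z\bar y_t)\le\|D(\tilde u_t-Z\bar y_t)\|_\infty\le1.\tag{6}$$

This proves part 2.

*The cuts.* All labels on the support of $\tilde u_t$ are public. Every party can therefore compute a norming functional of $\tilde u_t$ for the restriction of $\Psi$ to that support. A sign-invariant norm and its dual are monotone in the absolute values of the coordinates. Thus extending the functional by zero, and then rounding it toward zero, keeps its dual norm at most one. In particular $|\bar\alpha_i|\le D_{ii}\le Q$, and

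$$|c_t^\top y|\le\Psi(Zy)\le\sqrt{G(y)}\quad\text{for all }y.\tag{7}$$

A point $y^*$ as in part 3 is then always feasible and has $q_t(y^*)\le2$. This proves part 3.

Whenever a cut is made, (6) gives

$$c_t^\top y_t\ge\Psi(\tilde u_t)-\|\tilde u_t\|_1/Q-\Psi(\tilde u_t-Zy_t)\ge4-\tfrac12-\tfrac32=2.$$

*The number of iterations.* Suppose that all $T$ iterations make a cut. Identify $q_t$ with its matrix and let $\kappa_t=c_t^\top q_t^{-1}c_t$. For $t<T$ we have $c_t^\top(y_t-y_{t+1})\ge1$. By Cauchy–Schwarz and (4),

$$v_{t+1}-v_t\ge1/\kappa_t.$$

Since $v_T\le2$, fewer than $T/2$ of these indices have $\kappa_t<T/4$. The matrix determinant lemma now yields

$$\frac{\det q_T}{\det q_1}=\prod_{t<T}\Big(1+\frac{\kappa_t}{T}\Big)\ge(5/4)^{T/2-1}>(1+2V)^{d+1}.$$

However, (7) gives $q_T\preceq(1+2V)q_1$. This is a contradiction.

*The cost.* The intervals $(t^-,t]$ have at most $\Lambda$ different lengths, and intervals of the same length are disjoint. Therefore

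$$\sum_t(v_t-v_{t^-})\le2\Lambda,\qquad\sum_tW_t\le8\Lambda^3V+2\Lambda^2T.$$

Iteration $t$ costs $\widetilde O(d+W_t)$ bits per server, including the labels. Adding the cost of Embed proves part 1. ∎

### 5.2 Proof of Theorem 2

Set $C_0=2^p/c_-$, $C_1=2C_0+1$ and $C_2=16\cdot10^pC_1$. Let $\eta$ be the largest power of two that is at most $1/(16c_+C_2)$.

Let $x^*$ minimize $F$ and put $F^*=F(x^*)$. By (2), $6^{-p}n^{-p/2}\le F^*\le F(x_{\rm init})\le1$. Choose an integer $R=\Theta(\log N)$ with

$$(1-\eta/16)^R<\varepsilon\,6^{-p}n^{-p/2}/10,$$

and put $\delta=1/(100R)$. None of these choices depends on $Q$.

We show that every phase begins with

$$x\in Q^{-1}\mathbb Z^d,\qquad F(x)-F^*\le\gamma,\qquad\varepsilon F^*/10\le\gamma\le1.\tag{8}$$

This holds initially, and it limits the number of phases to $R$. Fix a phase satisfying (8) and condition on the past. Write $F=F(x)$, $g=\nabla F(x)$ and $u^*=A(x^*-x)$.

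Apply Lemma 2 at the optimal residual $r^*=r+u^*$, with increment $-u^*$. The linear terms sum to zero by optimality. Since $|r_i|^{p-2}\le2^{p-2}(|r_i^*|^{p-2}+|u_i^*|^{p-2})$, we obtain

$$\Phi(u^*)\le C_0\gamma.\tag{9}$$

Except with probability $2\delta$, all $U_i$ and $U_i'$ are at least $\delta/n$. On this event, the numbers $D_{ii}$, $D'_{ii}$, $V$, $1/\gamma$, $\|\xi\|_\infty$ and $\|\widehat g\|_1$ are at most $(N\log Q)^{c}$, where $c$ depends only on $p$. They are thus at most $Q^{1/10}$ when $C$ is large, and Assumption 2 holds.

Since $|r_i|^{p-2}\le\theta^{p-2}w_i^2$, we have $\phi_i(1/D_{ii})\le U_i'\theta^p$. Hence $\theta_i\ge1/D_{ii}$, and $\widehat\Phi$ vanishes on $\{u:\|Du\|_\infty\le1\}$. The $i$th summand of $\widehat\Phi$ is even, convex, zero at the origin, and determined by $r_i$ and public values. Thus Assumption 1 holds.

We next establish six events. When $C$ is large, each adds at most $\delta$ to the failure probability.

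*(a) The sample is found.* We have $D'_{ii}\le3/(\theta U_i^{1/p})$ and $\mathbb E\,U_i^{-2/p}=p/(p-2)$. Markov's inequality gives $\|D'r\|_2^2\le W$. Moreover, $\|r\|_2^2\le n^{1-2/p}F^{2/p}$ and $F/\gamma\le11/\varepsilon$, so

$$W=\widetilde O\big(n^{1-2/p}(d/\varepsilon)^{2/p}\big).\tag{10}$$

*(b) The value is accurate.* The estimate $\widehat F$ is unbiased and has variance at most $\theta^pF=\gamma F/k$. Hence $|\widehat F-F|\le(F+\gamma)/8$ except with probability $16/k$.

*(c) The gradient is accurate.* Define

$$e_i=\frac{\xi_i-p|r_i|^{p-2}r_i}{|r_i|^{p/2-1}},$$

with $e_i=0$ if $r_i=0$. These variables are independent and centered, with variances at most $p^2\theta^p$. Let $P$ be the orthogonal projection onto the column space of $\operatorname{diag}(|r_i|^{p/2-1})A$. Then $\mathbb E\|Pe\|_2^2\le p^2\gamma d/k$, and for every $\Delta$,

$$|(A^\top\xi-g)^\top\Delta|\le\|Pe\|_2\sqrt{\Phi(A\Delta)}.$$

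Rounding $\xi$ adds at most $n\Phi(A\Delta)^{1/p}/Q$. By Markov's inequality, except with probability $O(d/k)$,

$$|(\widehat g-g)^\top\Delta|\le\gamma/20\quad\text{whenever }\Phi(A\Delta)\le C_2\gamma.\tag{11}$$

*(d) The optimum satisfies $\Psi(u^*)\le1$.* Let $Y_i=(|u_i^*|/\theta_i-1)_+$ and $\mu_i=\phi_i(u_i^*)/\theta^p$. By (9), $\sum_i\mu_i\le C_0k$. Since $\phi_i(v/a)\le\phi_i(v)/a^2$ for $a\ge1$,

$$\Pr[Y_i>y]\le\mu_i/(1+y)^2\qquad(y\ge0).$$

It follows that $\max_iY_i\le k$ except with probability $C_0/k$. The variables $\min\{Y_i,k\}$ are independent, with means at most $\mu_i$ and second moments at most $2\mu_i\ln(1+k)$. By Chebyshev's inequality, $\sum_iY_i\le(C_0+1)k$ except with probability $O(\ln k/k)$. In that case,

$$\widehat\Phi(u^*)\le\Phi(u^*)+\theta^p\sum_iY_i\le C_1\gamma.$$

*(e) The optimum satisfies $\|Du^*\|_2^2\le V$.* By Hölder's inequality and (9),

$$\sum_i\frac{w_i^2(u_i^*)^2}{\theta^2}\le\frac{\|u^*\|_2^2}{\theta^2}+\frac{\Phi(u^*)}{\theta^p}\le n^{1-2/p}(C_0k)^{2/p}+C_0k.$$

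Also $D_{ii}^2\le9w_i^2/(\theta^2U_i')$ and $\mathbb E[\mathbf 1\{U_i'\ge\delta/n\}/U_i']=\ln(n/\delta)$. Markov's inequality gives the claim.

*(f) Every $u\in\mathcal G$ with $\Psi(u)\le5$ has $\Phi(u)\le C_2\gamma$.* Fix $u$ with $\Phi(u)>C_2\gamma$ and put $v=u/10$. Then $\Phi(v)>16C_1\gamma$. Call row $i$ heavy if $\phi_i(v_i)\ge\theta^p$.

If the heavy rows carry at least half of $\Phi(v)$, then $\phi_i(2v_i)\ge4\phi_i(v_i)$ gives $\widehat\Phi(2v)>C_1\gamma$.

Otherwise, the number of other rows with $|v_i|\ge\theta_i$ is a sum of independent indicators with mean greater than $8C_1k$. By the Chernoff bound, it is at least $4C_1k$ except with probability $e^{-k}$. Each such row contributes at least $\theta^p$ to $\widehat\Phi(2v)$.

In both cases $\Psi(u)>5$. A union bound using (3) proves (f).

*Progress.* Assume these events and the conclusions of Lemma 1 and Theorem 1. If the algorithm stops, (b) gives

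$$\gamma\le\varepsilon(9F+\gamma)/32\le\varepsilon(9F^*+10\gamma)/32.$$

Thus $\gamma\le\varepsilon F^*$, and the output satisfies (1). If it continues, (b) gives $\gamma>\varepsilon(7F-\gamma)/32$. Hence $\gamma\ge\varepsilon F^*/5$, and the next value of $\gamma$ is at least $\varepsilon F^*/10$.

If $F-F^*>\gamma/2$, then convexity, (9) and (11) put $(x^*-x,0)$ in $\mathcal H$. By (d), (e) and Theorem 1, TrackedCuts does not return FAIL. A FAIL therefore implies $F-F^*\le\gamma/2$, and (8) is preserved.

If TrackedCuts returns $(\Delta,0)$, then $A\Delta\in\mathcal G$, and (f) gives $\Phi(A\Delta)\le C_2\gamma$. Rounding changes $\widehat g^\top\Delta$ by at most $\|\widehat g\|_1Q^{-1/2}\le\gamma/20$. With (11), this gives $g^\top\Delta\le-\gamma/8$. By Lemma 2,

$$F(x+\eta\Delta)\le F-\eta\gamma/8+c_+\eta^2C_2\gamma\le F-\eta\gamma/16.$$

Also $\eta\Delta\in Q^{-1}\mathbb Z^d$, so (8) is preserved again.

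The total failure probability is at most $R(8\delta+2Q^{-1/2})+1/Q<1/3$. By (10), SampleGradient costs $\widetilde O(d+K_p)$ per server. TrackedCuts costs $\widetilde O(d^2+n^{1-2/p}d^{2/p})$, and $n^{1-2/p}d^{2/p}\le K_p$. There are $O(RT)=\widetilde O(d)$ rounds. Aborting any run that exceeds these budgets makes the bounds worst-case. ∎

### 5.3 Proof of Theorem 3

We first reduce to two parties. The last claim of the next lemma is proved for $p\le2$ by Li, Lin, and Woodruff (2023), also through consistent linear systems.

**Lemma 3.** *Under Assumption 3, suppose that a protocol of cost $\mathsf C$ solves regression in some norm within some finite factor. Then there is a two-party protocol with the same guarantee for shares bounded by $2n$. In it, Bob gives the output, and the expected communication on every input is at most $3\mathsf C/s$. Moreover, $\mathsf C=\Omega(sd^2)$.*

*Proof.* Let Alice hold $P$ and Bob hold $P'$. They publicly draw a uniform $\iota\in[s-1]$ and matrices $R^1,\dots,R^{s-1}$ with independent entries uniform on $\{1,\dots,2sn^2(d+1)\}$. Server $\iota$ receives $R^\iota+P$, server $s$ receives $P'-\sum_jR^j$, and every other server $j$ receives $R^j$. All entries are bounded by $M$. Alice simulates server $\iota$, and Bob simulates everyone else.

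For each $\iota$, this input is within total variation distance $1/s$ of the input in which $P$ is added to server $s$ instead. The latter does not depend on $\iota$. The expected load of link $\iota$ is therefore at most $\mathsf C/(s-1)+\mathsf C/s\le3\mathsf C/s$.

For the last claim, let $a=\lceil d/2\rceil$. Give Bob the zero matrix, and give Alice the system

$$x_1=1+g_0,\qquad x_{j+1}=2x_j\ \ (j<a),\qquad x_{a+i}=\sum_{j\le a}g_{ij}x_j\ \ (i\le d-a),$$

padded with zero rows. Here $g_0$ and the $g_{ij}$ are independent uniform bits, at least $d^2/4$ in total. The optimum is zero, so an approximate solution is exact and reveals every bit. Fano's inequality, applied to each bit, shows that the expected communication is $\Omega(d^2)$. ∎

*The hard distribution.* Fix positive integers $m,L,B$ with $2dmL\le n$, and fix $\rho\in(0,1/2]\cup\{1\}$. Assign to each column $2m$ blocks of $L$ rows. Unused rows are zero. Block $j$ has a column $c(j)$ and a fixed target $\sigma_j\in\{\pm1\}$, and each column has $m$ blocks with each target.

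Draw $\omega\in\{\pm1\}^d$ uniformly. Given $\omega$, draw the following independently.

- For each block, draw a fair bit $\zeta_j$, a uniform row $I_j$ of the block, and a pair of uniform signs $(X_j,Y_j)$ with $\mathbb E X_jY_j=-\rho\sigma_j\omega_{c(j)}$.
- For each row, draw a uniform edge $E_i$ of the path $(0,0),(1,0),(1,1),(2,1),\dots,(B,B)$, and a fair bit $\beta_i$ that selects one of its endpoints.

An *ordinary* row takes the selected endpoint as its pair $(a_i,a_i')$. If $\zeta_j=1$, row $I_j$ is instead *special* and takes the pair $(B(1+X_j)/2,\;B(1+Y_j)/2)$.

For a row $i$ in block $j$, Alice's share is $a_i(e_{c(j)},\sigma_j)$ and Bob's share is $-a_i'(e_{c(j)},\sigma_j)$, where $e_c$ is a standard basis vector. The residual of this row is

$$z_i\,(x_{c(j)}-\sigma_j),\qquad z_i=a_i-a_i'.$$

Ordinary rows have $z_i\in\{0,1\}$. A special row has $|z_i|=B$ with probability $(1+\rho\sigma_j\omega_{c(j)})/2$, and has $z_i=0$ otherwise.

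**Lemma 4.** *If a two-party transcript $\Pi$ contains a guess that agrees with $\omega$ in at least $0.6d$ coordinates in expectation, then $\mathbb E|\Pi|=\Omega(dL/(\rho^2B^2))$.*

*Proof.* Let $\mathsf h^2(P,P')=1-\sum_w\sqrt{P(w)P'(w)}$ be the squared Hellinger distance. We use two facts from Bar-Yossef et al. (2004).

- If a fair bit selects between $P$ and $P'$, its mutual information with the sample is at least $\mathsf h^2(P,P')$ bits.
- If $P_{xy}(w)=f_w(x)g_w(y)$, then $\mathsf h^2(P_{xy},P_{x'y})+\mathsf h^2(P_{xy'},P_{x'y'})\le2\mathsf h^2(P_{xy},P_{x'y'})$.

Let $\mathcal R$ consist of the public coins and all $\zeta_j$, $I_j$ and $E_i$. Each edge changes the number of only one player. Given $\mathcal R$, the bits $\beta_i$ are therefore private coins, and the probability of a transcript factors into a function of $X$ times a function of $Y$.

Fix $\mathcal R$ and the pairs of all blocks except $j$. The four values of $(X_j,Y_j)$ give four transcript laws, one at each corner of a square. Let $S_j$ be the sum of $\mathsf h^2$ over the four sides. We bound $\sum_j\mathbb ES_j$ from above and from below.

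*Step 1: a short transcript depends little on special rows.* The *context* of a row $i$ in block $j$ consists of the public coins, the edges of all other rows, and the variables $(\zeta,I,X,Y)$ of all other blocks. It is independent of $(\zeta_j,I_j,E_i)$.

Given the context, let $P^i_{aa'}$ be the transcript law when row $i$ has the pair $(a,a')$ and the rest of block $j$ is ordinary. Let $\tau_i$ be the average, over the $2B$ edges of the path, of $\mathsf h^2$ between the laws at the two endpoints.

The bits $\beta_i$ are independent. Keeping only the event $\zeta_j=0$ in each summand and using the first fact, we get

$$\mathbb E|\Pi|\ge I(\beta;\Pi\mid\mathcal R,X,Y)\ge\sum_iI(\beta_i;\Pi\mid\mathcal R,X,Y)\ge\tfrac12\sum_i\mathbb E\tau_i.$$

The triangle inequality and Cauchy–Schwarz give $\mathsf h^2(P^i_{00},P^i_{BB})\le4B^2\tau_i$. Apply the second fact once for each player. It shows that $S_j\le16B^2\tau_i$ when $\zeta_j=1$ and $I_j=i$, an event of probability $1/(2L)$. When $\zeta_j=0$, we have $S_j=0$. Hence

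$$\sum_j\mathbb ES_j\le\frac{16B^2}{L}\,\mathbb E|\Pi|.\tag{12}$$

*Step 2: learning $\omega$ requires such dependence.* Fix a column $c$. Condition on $\mathcal R$, on the other coordinates of $\omega$, and on the pairs in the other columns. In this step, $X$ and $Y$ refer only to column $c$. Let $P^\pm$ be the joint laws for $\omega_c=\pm1$. Let $P^0$ be the law when $X$ and $Y$ are independent and uniform.

Under $P^0$, the vectors $X$ and $Y$ remain independent given $\Pi$. With information measured under $P^\pm$, the chain rule therefore gives

$$I(X;Y)=\mathrm{KL}(P^\pm_{XY\Pi}\,\|\,P^0_{XY\Pi})\ge\mathrm{KL}(P^\pm_\Pi\,\|\,P^0_\Pi)+I(X;Y\mid\Pi).$$

Put $W_j=(\Pi,X_{<j},Y_{>j})$. Another use of the chain rule gives $I(X;Y\mid\Pi)\ge\sum_jI(X_j;Y_j\mid W_j)$. Thus

$$\mathrm{KL}(P^\pm_\Pi\,\|\,P^0_\Pi)\le\sum_j\big[I(X_j;Y_j)-I(X_j;Y_j\mid W_j)\big].\tag{13}$$

Given $X_{<j}$ and $Y_{>j}$, the vectors $X_{>j}$ and $Y_{<j}$ are independent. So when $(X_j,Y_j)$ is set to $(x,y)$, the law of $W_j$ has the form $f_w(x)g_w(y)$. The posterior of the pair given $W_j=w$ is then proportional to

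$$(1+\varrho xy)(1+ax)(1+a'y).$$

Here $|\varrho|=\rho$, $a=(f_w(1)-f_w(-1))/(f_w(1)+f_w(-1))$, and $a'$ is defined in the same way from $g_w$. Let $\mathcal I_\varrho(a,a')$ be the mutual information of this posterior. We claim that

$$\mathcal I_\varrho(0,0)-\mathcal I_\varrho(a,a')\le O(\rho^2)\,(a^2+a'^2).\tag{14}$$

For $|\varrho|,|a|,|a'|\le1/2$, the function $\mathcal I$ is smooth and nonnegative, and it vanishes at $\varrho=0$. It is thus $\varrho^2$ times a smooth function. It is also unchanged by $(a,a')\mapsto(-a,-a')$, so its gradient in $(a,a')$ vanishes at the origin. Taylor's theorem gives (14) in this range.

For $\varrho=\pm1$ and $|a|,|a'|\le1/2$, the function is the entropy of a sign with mean $(a\pm a')/(1\pm aa')$. This is again smooth and even, so the same argument applies. Finally, if $\max\{|a|,|a'|\}>1/2$, then (14) follows from $\mathcal I\ge0$ and $\mathcal I_\varrho(0,0)=O(\rho^2)$.

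Each value of $(X_j,Y_j)$ has probability at most $1/2$, so

$$\mathbb Ea^2\le\frac12\sum_{y,w}g_w(y)\frac{(f_w(1)-f_w(-1))^2}{f_w(1)+f_w(-1)}\le\sum_{y,w}g_w(y)\Big(\sqrt{f_w(1)}-\sqrt{f_w(-1)}\Big)^2.$$

The last expression is twice the sum of $\mathsf h^2$ between the laws of $W_j$ along the two sides on which $x$ changes. The symmetric bound holds for $a'$.

Now $W_j$ is a function of $(\Pi,X_{-j},Y_{-j})$, and the other pairs are independent of pair $j$. Data processing therefore gives $\mathbb E(a^2+a'^2)\le2\mathbb ES_j$. By (13) and (14),

$$\mathrm{KL}(P^\pm_\Pi\,\|\,P^0_\Pi)\le O(\rho^2)\sum_{j:\,c(j)=c}\mathbb E_{P^\pm}S_j.$$

The probability of guessing $\omega_c$ exceeds $1/2$ by at most half the total variation distance between $P^+_\Pi$ and $P^-_\Pi$. Bound this distance through $P^0_\Pi$ by Pinsker's inequality. Averaging over the conditioning and over $c$ with Jensen's inequality gives

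$$0.1\le O\Big(\sqrt{\tfrac{\rho^2}{d}\textstyle\sum_j\mathbb ES_j}\Big).$$

Together with (12), this proves the lemma. ∎

**Lemma 5.** *Suppose that Assumption 3 holds and $B\le2n$. Suppose that each column is "good" with probability at least $1-10^{-4}$, and that every valid output $x$ has $x_c\omega_c>0$ on all but at most $0.01d$ good columns. Then the regression problem requires $\Omega(sd^2+sdL/(\rho^2B^2))$ bits.*

*Proof.* With probability at least $0.99$, at least $0.99d$ columns are good. Take the protocol of Lemma 3 and let Bob append the $d$ signs of his output. The expected number of correct signs is at least $(2/3-0.01)\cdot0.98d>0.6d$. Lemma 4 gives $3\mathsf C/s+d=\Omega(dL/(\rho^2B^2))$. The term $d$ is absorbed because $\mathsf C=\Omega(sd^2)$. ∎

*Completion of the proof.* Let $C_3$ be a sufficiently large constant, and take

$$\rho^2=C_3\varepsilon,\qquad m=\lceil10^6/\rho^2\rceil,\qquad L=\lfloor n/(2dm)\rfloor,\qquad B=\lceil L^{1/p}\rceil.$$

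Assume first that $\rho\le1/2$ and $L\ge1$. The objective $\|Ax-b\|_p^p$ equals $\sum_cf_c(x_c)$, where

$$f_c(t)=H_c^{+}|t-1|^p+H_c^{-}|t+1|^p$$

and $H_c^\pm$ is the sum of $|z_i|^p$ over the blocks of column $c$ with target $\pm1$. Given $\omega$, the blocks contribute independent amounts in $[0,2B^p]$.

The variable $\omega_c(H_c^+-H_c^-)$ has mean $m\rho B^p/2$ and variance at most $2mB^{2p}$. Call $c$ good if this variable is at least $m\rho B^p/4$. By Chebyshev's inequality, this fails with probability at most $32/(m\rho^2)<10^{-4}$.

Consider a good column, and by symmetry let $\omega_c=1$. Then $f_c'(0)\le-pm\rho B^p/4$, while $f_c''=O(mB^p)$ on $[0,1]$. By convexity, every $t\le0$ has

$$f_c(t)\ge f_c(0)\ge\min f_c+\Omega(\rho^2mB^p).$$

The optimum is at most $\sum_cf_c(0)\le4dmB^p$, so a solution of (1) exceeds it by at most $2^{p+2}\varepsilon dmB^p$. Such a solution has $x_c\omega_c\le0$ on at most $O(d/C_3)\le0.01d$ good columns. Lemma 5 applies, and

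$$\frac{dL}{\rho^2B^2}=\Omega\Big(\frac d\varepsilon L^{1-2/p}\Big)=\Omega\big(n^{1-2/p}(d/\varepsilon)^{2/p}\big).$$

For general parameters, replace $\varepsilon$ by $\varepsilon'=\max\{\varepsilon,C_4d/n\}$. This only makes the problem easier, and $n^{1-2/p}(d/\varepsilon')^{2/p}=\Theta(K_p)$. Choose the constant $C_4$ so that $L\ge1$ whenever $C_3\varepsilon'\le1/4$. In that case the argument above applies.

If $C_3\varepsilon'>1/4$, then $K_p=O(n^{1-2/p}d^{2/p})$. The claim then follows from the lower bound of Theorem 4 with $\Gamma=2$, which is derived below directly from Lemmas 3–5. ∎

### 5.4 Proof of Theorem 4

Scale the norm so that $\nu_1=1$. Then $\|u\|_\infty\le\|u\|\le\|u\|_1$. Let $u_{(j)}$ be the $j$th largest absolute coordinate of $u$, and let $\operatorname{top}_j(u)$ be the sum of the $j$ largest. Let $\mathcal J$ be the set of powers of two in $[1,n]$, and put $J=|\mathcal J|$. For every $j\in[n]$,

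$$\nu_ju_{(j)}\le\frac{\nu_j}{j}\operatorname{top}_j(u)\le\|u\|\le\sum_{l\in\mathcal J}\nu_lu_{(l)}.\tag{15}$$

The middle inequality follows by averaging the $j$ largest absolute coordinates over their permutations. The last follows by splitting the sorted vector into dyadic blocks.

*Upper bound.* For $j\in\mathcal J$, put $k_j=\min\{j,k\}$. Draw a public set $S_j$ that contains each row independently with probability $k_j/j$. Write $u_S$ for $u$ with the coordinates outside $S$ set to zero, and define

$$\Psi(u)=\max_{j\in\mathcal J}\frac{\nu_j}{k_j}\operatorname{top}_{k_j}(u_{S_j}),\qquad D_{ii}=\big\lceil\max\{\nu_j:i\in S_j\}\big\rceil.$$

Since $S_1=[n]$, the function $\Psi$ is a norm. It satisfies Assumption 1 with no labels.

Fix $u$. By (15), some $j\in\mathcal J$ has $\nu_ju_{(j)}\ge\|u\|/J$. The set $S_j$ contains at least $k_j/2$ of the $j$ largest coordinates. This is certain when $j\le k$, and otherwise fails with probability at most $e^{-k/8}$. By (3), with probability at least $0.99$,

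$$\|u\|\le2J\,\Psi(u)\quad\text{for all }u\in\mathcal G.\tag{16}$$

Let $u^*$ be an optimal residual of the unscaled problem, and put $\mathrm{OPT}=\|u^*\|$. Let $O_j$ index its $j$ largest absolute coordinates, and set

$$H_j=\frac{\nu_j}{k_j}\sum_{i\in S_j\cap O_j}|u_i^*|.$$

By (15), $\mathbb EH_j\le\mathrm{OPT}$. With probability at least $0.99$, we therefore have $\sum_jH_j\le100J\cdot\mathrm{OPT}$. Coordinates outside $O_j$ have magnitude at most $\mathrm{OPT}/\nu_j$, so on this event

$$\Psi(u^*)\le101J\cdot\mathrm{OPT}.\tag{17}$$

Next,

$$\|Du^*\|_2^2\le4\sum_{j\in\mathcal J}\Big[(kH_j)^2+\nu_j^2\|u^*_{S_j\setminus O_j}\|_2^2\Big].$$

By (15), the second term in the bracket has mean at most

$$\mathrm{OPT}^2\sum_{j<j'\le n}\frac1{j'}\cdot\frac{k_j\,j'\nu_j^2}{j\,\nu_{j'}^2}.$$

The last fraction is at most $kK/d$ if $j\ge d$. It is at most $j'\nu_d^2/\nu_{j'}^2\le K$ if $j<d\le j'$, and at most $j'\le K$ if $j'<d$. By Markov's inequality, at a further loss of $0.01$ in probability,

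$$\|Du^*\|_2^2\le V\cdot\mathrm{OPT}^2\quad\text{for a fixed }V=\widetilde O(d^2+K).\tag{18}$$

Since $K\le n$ and $D_{ii}\le n$, the size bounds of Assumption 2 hold.

By (2), $\lambda\cdot\mathrm{OPT}\in[1/(6\sqrt n),\sqrt n]$. Let $\lambda'$ range, in decreasing order, over the powers of two between $\lambda/(202J\sqrt n)$ and $12\sqrt n\lambda$. For each value, run TrackedCuts with $\mathcal H=\{(x,-\lambda'):x\in\mathbb R^d\}$, and stop at the first returned point. Rounding preserves the last coordinate because $\lambda'\ge Q^{-1/2}$.

By (17), (18) and Theorem 1, a run with $\lambda'\cdot\mathrm{OPT}\le1/(101J)$ does not return FAIL. The first returned point $(x,-\lambda')$ thus has $\lambda'\cdot\mathrm{OPT}\ge1/(202J)$. By (16),

$$\|A(x/\lambda')-b\|\le10J/\lambda'\le2020J^2\cdot\mathrm{OPT}.$$

There are $O(\log(2n))$ runs, and each costs $\widetilde O(d^2+K)$ bits per server.

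*Lower bound.* Let $j\le j'$ attain the maximum in the definition of $K$. Use the hard distribution with

$$\rho=1,\qquad m=10^5\lceil j/d\rceil,\qquad L=\lfloor j'/(2dm)\rfloor,\qquad B=\lceil3\Gamma\nu_{j'}/\nu_j\rceil.$$

If $L<B^2$, then $j'/j=O(B^2)$. In this case $K/\Gamma^2=O(d)$, and Lemma 3 suffices. Otherwise $L\ge1$ and $B\le n$.

Since $\rho=1$, nonzero special rows occur only in blocks whose target equals the coordinate of $\omega$ for their column. At $x=\omega$, there are thus at most $j'$ nonzero residuals, each of magnitude at most $2$. Hence $\mathrm{OPT}\le2\nu_{j'}$.

The number of nonzero special rows in a column is $\mathrm{Bin}(m,1/2)$. Call the column good if this number is at least $m/4$. By Chebyshev's inequality, this fails with probability at most $4/m<10^{-4}$.

Suppose that $x_c\omega_c\le0$ on more than $0.01d$ good columns. Then at least $0.01dm/4\ge j$ residuals have magnitude at least $B$, and

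$$\|Ax-b\|\ge B\nu_j\ge3\Gamma\nu_{j'}>\Gamma\cdot\mathrm{OPT}.$$

Such an $x$ is not a valid output. Lemma 5 therefore gives the bound $\Omega(sd^2+sdL/B^2)=\Omega(sd^2+sK/\Gamma^2)$. ∎
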